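\documentclass[12pt]{article}

\usepackage{amssymb}
\usepackage{geometry}
\usepackage{parskip}
\usepackage{mathtools}
\usepackage{amsthm}
\usepackage{hyperref}

\let\leq\leqslant
\let\geq\geqslant
\let\epsilon\varepsilon
\let\theta\vartheta
\let\phi\varphi

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}^{m-1}}
\newcommand{\ft}{\tilde{f}}

\theoremstyle{plain}
\newtheorem{lem}{Lemma}
\newtheorem*{main}{Main Theorem}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\title{A short proof of uniform approximation by\\ Random Vector Functional Link networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a Random Vector Functional Link (RVFL) network the hidden layer is drawn at random and only the output layer is fitted. Salanevich and Schavemaker gave an explicit width at which a ReLU network of this kind, with Gaussian inner weights and uniform biases, approximates a Lipschitz function in $L_\infty$ norm with high probability. We give a short proof of their theorem, constants included. It rests on the characteristic function of the Gaussian, Taylor's formula and Hoeffding's inequality, and it needs neither frequency cutoffs nor special functions. The resulting tail bound holds at every width and on compact domains that need not be convex.
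\end{abstract}

\section{Introduction}

This paper concerns the number of nodes that a Random Vector Functional Link (RVFL) network needs in order to approximate a Lipschitz function uniformly. Such a network has the form
\[
N_n(x)=\sum_{j=1}^n a_j\rho(\langle w_j,x\rangle+b_j),\qquad x\in\R^m,
\]
where the inner weights $w_j$ and biases $b_j$ are sampled independently and then frozen. Fitting the outer weights $a_j$ is therefore a linear problem. The price is that the hidden layer cannot adapt to the target $f,$ and one has to show that its span comes close to $f$ anyway. Results of this type go back to Igelnik and Pao \cite{igelnik}.

Salanevich and Schavemaker \cite{ss} obtained such a result in $L_\infty$ norm for Gaussian inner weights. Our purpose is to give a simpler proof of their theorem. For comparison with earlier work, here is what the proof yields when constants depending only on $m$ are suppressed.

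\begin{main}[short form]
Let $K\subset\R^m$ be a compact set whose smallest enclosing ball has center $0$ and radius $R>0.$ Let $f:K\to\R$ be $\ell$-Lipschitz and $\zeta=(\max f+\min f)/2.$ Let $\rho$ be the ReLU, $w_j\sim N(0,\sigma^2I_m),$ and $b_j$ uniform on $[-\sigma R\sqrt m,\sigma R\sqrt m].$ For all $\epsilon>0$ and $n\geq1$ there are outer weights with
\[
\P\Bigl\{\max_{K}\,\lvert f-\zeta-N_n\rvert>\epsilon\Bigr\}\leq 2S^m\exp(-2n/S^2),\quad\text{where } S\lesssim_m(\ell R/\epsilon)^{m+3}.
\]
\end{main}

Up to logarithms, a width of order $(\ell R/\epsilon)^{2m+6}$ thus suffices, where \cite{ss} has the exponent $2m+6+2/m.$ The full statement in \S\ref{sec:main} gives $S$ explicitly and includes the theorem of \cite{ss} with its original constants.

The proof in \cite{ss} cuts off high frequencies with an extremal Bessel kernel, which calls for estimates of Bessel zeros. It then cuts off low frequencies, estimates an incomplete gamma function, bounds a Fourier transform through Rademacher's differentiability theorem, appeals to the asymptotics of coverings of convex bodies, and balances three errors against each other. We keep its general plan of smoothing and then sampling, but need none of these steps.

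Earlier, Needell et al.\ \cite{needell} and Hsu et al.\ \cite{hsu} bounded the width needed for $L_2$ approximation, with weight distributions that depend on the accuracy. Three other papers treat the uniform norm and are closer to ours in method. Bailey et al.\ \cite{bailey} smooth a continuous function with a Gaussian, write the result as an integral of ReLUs, and sample the nodes from a distribution that depends on the function; see also \cite{ji}. Gonon \cite{gonon} uses a fixed distribution and importance weights, for sufficiently smooth targets and a bias density that is positive on all of $\R.$ Lamperski and Lekang \cite{lamperski} treat smooth targets with inner weights on a sphere and biases in an interval, which is the intermediate model in our proof.

The individual tools below are known. The extension formula is McShane's \cite{mcshane}. Averaging cosines to produce a Gaussian is the basis of random Fourier features \cite{rahimi}. Taylor's formula is the usual source of ReLU representations \cite{klusowski,bach}, and affine terms are absorbed by means of $\rho(t)-\rho(-t)=t$ in \cite{ggo,gonon}. Hoeffding's inequality is applied on a net in \cite{ss} as well. Our contribution is the observation that, if one keeps only the nodes with $\lvert b_j\rvert<R\lvert w_j\rvert\leq\sigma R\sqrt m$ and normalizes them, these tools give the whole theorem of \cite{ss}, including its dependence on $m.$

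Two routine matters are left to the appendix: the net argument, and the comparison of our constants with those of \cite{ss}.

\subsection*{Conventions}

\begin{itemize}
\item The activation is always $\rho(t)=\max(t,0),$ and $\ell,\sigma,\epsilon$ are positive.
\item $[P]$ equals $1$ if the statement $P$ holds and $0$ otherwise.
\item $\lvert x\rvert$ is the Euclidean length of a vector and $\lvert K\rvert$ the volume of a set.
\item $B$ is the closed unit ball of $\R^m,$ with volume $V_m$ and boundary $\Sph.$
\item $\lVert\cdot\rVert_K$ is the supremum norm on $K.$
\item The first zero of the Airy function, $a=-2.3381\ldots,$ appears only because we quote the constants of \cite{ss}.
\item The Gaussian law written $N(0,\sigma I_m)$ in \cite{ss} is used there as the law of $\sigma Z,$ with $Z$ standard. We write it as $N(0,\sigma^2I_m).$
\end{itemize}

\section{Bird's-eye overview}

There are two approximations, $f\approx g\approx N_n,$ and each is allowed half of the error. Take $R=\sigma=1.$ The function $g$ is a Gaussian smoothing of an extension of $f.$

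A Gaussian is an average of cosine waves. Grouping the waves by direction writes $g(x)$ as an average of ridge functions $\phi_u(\langle u,x\rangle)$ over $u\in\Sph.$ Taylor's formula then writes $g$ exactly as a weighted average of the nodes $\rho(\langle u,x\rangle+\tau),$ with $(u,\tau)$ uniform on $\Sph\times[-1,1].$

The RVFL already contains such nodes. Conditionally on $\lvert b\rvert<\lvert w\rvert\leq\sqrt m,$ the pair $(w,b)/\lvert w\rvert$ is uniform on $\Sph\times[-1,1],$ and the factor $\lvert w\rvert$ can be moved into the outer weight. Hence $g$ is the expectation of an RVFL, and Hoeffding's inequality finishes the proof.

The saving comes from ignoring the length of $w.$ In \cite{ss} a node with inner weight $w$ is responsible for a single frequency, proportional to $w,$ so discarding weights that are too long or too short removes frequencies from $g.$ Here a node serves all frequencies in its direction, so discarding nodes causes no approximation error.

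\section{Main result and proof}\label{sec:main}

We need the following notions from \cite{ss}.

\begin{defn}
The \emph{circumradius} $R$ and \emph{circumcenter} $p$ of a nonempty compact set $K\subset\R^m$ are the radius and center of the smallest closed ball containing it. We call $K$ a \emph{convex body} if it is convex and has an interior point.
\end{defn}

\begin{defn}
If $R>0,$ the number $d(K)$ is defined by $\lvert K+RB\rvert=2^{d(K)}\lvert RB\rvert.$
\end{defn}

The set $K+RB$ contains a ball of radius $R$ and lies in one of radius $2R,$ so $0\leq d(K)\leq m.$

\begin{main}
Let $K\subset\R^m$ be compact, with circumradius $R>0$ and circumcenter $p.$ Let $f:K\to\R$ be $\ell$-Lipschitz and $\zeta=(\max f+\min f)/2.$ Let $w_j\sim N(0,\sigma^2I_m)$ and $b_j\sim\mathrm{Unif}[-\sigma R\sqrt m,\sigma R\sqrt m]$ all be independent. Given $\epsilon>0,$ put
\[
L=\ell R/\epsilon,\qquad S=200(m^2+3m+1)\,2^{d(K)}(2\sqrt e)^mL^{m+3}.
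\]
For every $n\geq1$ there are outer weights, with $a_j$ a Borel function of $(w_j,b_j),$ such that
\[
P_n=\P\bigl\{\lVert f(\cdot+p)-\zeta-N_n\rVert_{K-p}>\epsilon\bigr\}
\]
obeys the following bounds.

\textup{(i)} $P_n\leq2S^m\exp(-2n/S^2).$

\textup{(ii)} Let $K$ be a convex body, let $\theta\geq0$ and $\Theta_m\geq1,$ and let $k>0$ satisfy $T\coloneqq(k+m+2)\ln(1/\epsilon)\geq2.$ Suppose that
\begin{equation}\label{eq:width}
\begin{gathered}
n\geq T\,2^{4d(K)}L^{2(m+3+1/m)}(1+\theta)^2(4e)^m\\
{}\times\frac8\pi\Bigl(\frac5\pi(2-2^{1/3}am^{-2/3})^2(m^2+3m+1)\exp(3-2^{-2/3}am^{1/3})\Bigr)^{2}.
\end{gathered}
\end{equation}
Then for large $n,$ namely for $n\geq S^2\ln(1/\lvert K\rvert),$
\begin{equation}\label{eq:prob}
P_n\leq\lvert K\rvert\bigl(2e\ell R\sqrt e\bigr)^{m(m+1)}2^{md(K)}\epsilon^{km}\cdot2\Theta_m\biggl(\frac{\exp(\frac16-2^{-2/3}am^{1/3})}{\pi\sqrt2}\biggr)^{m}.
\end{equation}
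\end{main}

Part (ii) is the Main Theorem of \cite{ss}, with the translation written so that it moves the circumcenter to the origin. In that paper $\theta$ is a particular positive number, and $\Theta_m$ is $\sqrt\pi(m^3+m^2+\frac m2+\frac1{30})^{1/6}$ times a covering density, so that $\Theta_m\geq1.$ There \eqref{eq:prob} is asserted as an approximate inequality for unspecified large $n.$ Here it is a true inequality and the threshold is explicit. The appendix shows that the threshold can be dropped when $\lvert K\rvert\geq e^{-10m^2},$ and that for thin bodies a width of order $\ln(1/\lvert K\rvert)$ is necessary.

Replace $K$ by $(K-p)/R,$ the target by $x\mapsto(f(p+Rx)-\zeta)/(\ell R),$ and $(w_j,b_j)$ by $(w_j/\sigma,b_j/(\sigma R)).$ This leaves $d(K)$ unchanged and, as $\rho$ is positively homogeneous, only rescales the outer weights. Since $\max f-\min f\leq2\ell R,$ we may assume in proving (i) that
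\[
K\subset B,\qquad f\text{ is $1$-Lipschitz},\qquad\lvert f\rvert\leq1,\qquad\sigma=R=1,\qquad\zeta=0,
\]
and that the permitted error is $1/L.$ If $L\leq1,$ the zero network gives $P_n=0$ and both parts hold. From now on $L>1.$

\subsection{Proof of the Main Theorem}

We start by extending and smoothing $f.$ Let $Z\sim N(0,I_m)$ and $\lambda=2L\sqrt m,$ and set
\[
\ft(y)=[y\in K+B]\min\Bigl\{1,\ \min_{z\in K}\bigl(f(z)+\lvert y-z\rvert\bigr)\Bigr\},\qquad g(x)=\E\ft(x+Z/\lambda).
\]

\begin{lem}\label{lem:smooth}
$\lVert f-g\rVert_K\leq1/(2L).$
\end{lem}
\begin{proof}
Fix $x\in K.$ We claim that $\lvert\ft(y)-f(x)\rvert\leq\lvert y-x\rvert$ for all $y\in\R^m.$ Outside $K+B$ this holds because $\lvert f(x)\rvert\leq1\leq\lvert y-x\rvert.$ On $K+B,$ the inner minimum is at most $f(x)+\lvert y-x\rvert,$ by taking $z=x,$ and at least $f(x)-\lvert y-x\rvert,$ because $f(z)\geq f(x)-\lvert x-z\rvert.$ Capping it at $1\geq f(x)$ preserves both bounds. Therefore $\lvert g(x)-f(x)\rvert\leq\E\lvert Z\rvert/\lambda\leq\sqrt m/\lambda.$
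\end{proof}

Next we write $g$ as an average of nodes with unit inner weights. As $\lvert\ft\rvert\leq1$ and $\ft$ vanishes outside $K+B,$
\begin{equation}\label{eq:D}
\Bigl(\frac{\lambda^2}{2\pi}\Bigr)^{m/2}\int\lvert\ft(y)\rvert\,dy\leq D\coloneqq2^{d(K)}(2L)^m\,V_m\Bigl(\frac m{2\pi}\Bigr)^{m/2}.
\end{equation}

\begin{lem}\label{lem:sphere}
Let $(u,\tau)$ be uniform on $\Sph\times[-1,1].$ There is a continuous function $G$ with $\lvert G\rvert\leq(12m^2+12m+6)L^2D$ such that
\[
g(x)=\E\bigl(G(u,\tau)\rho(\langle u,x\rangle+\tau)\bigr)\qquad\text{for all }x\in B.
\]
\end{lem}
\begin{proof}
Write $Z=ru,$ where $r=\lvert Z\rvert$ is independent of the uniform direction $u.$ Since $e^{-\lvert z\rvert^2/2}=\E\cos\langle Z,z\rangle,$ Fubini's theorem gives
\[
g(x)=\Bigl(\frac{\lambda^2}{2\pi}\Bigr)^{m/2}\int\ft(y)e^{-\lambda^2\lvert x-y\rvert^2/2}\,dy=\E\,\phi_u(\langle u,x\rangle),
\]
where, with $\E_r$ averaging over $r$ alone,
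\[
\phi_u(t)=\Bigl(\frac{\lambda^2}{2\pi}\Bigr)^{m/2}\int\ft(y)\,\E_r\cos\bigl(\lambda r(t-\langle u,y\rangle)\bigr)\,dy.
\]
Because $\E r^2=m,$ we may differentiate twice under the integral. The derivatives are continuous in $(u,t),$ and by \eqref{eq:D}
\begin{equation}\label{eq:derivatives}
\lvert\phi_u^{(i)}\rvert\leq D\lambda^i\,\E r^i\leq(2mL)^iD,\qquad i=0,1,2.
\end{equation}
For $\lvert t\rvert\leq1,$ Taylor's formula at $-1$ reads
\[
\phi_u(t)=\phi_u(-1)+\phi_u'(-1)(t+1)+\int_{-1}^1\phi_u''(-s)\rho(t+s)\,ds.
\]
Put $t=\langle u,x\rangle$ and average over $u$ to get
\[
g(x)=c+\langle v,x\rangle+\E\bigl(2\phi_u''(-\tau)\rho(\langle u,x\rangle+\tau)\bigr),
\]
where $c=\E\bigl(\phi_u(-1)+\phi_u'(-1)\bigr)$ and $v=\E\bigl(\phi_u'(-1)u\bigr).$

To absorb the affine part, let $q(u,\tau)=2m\langle v,u\rangle+6c\tau.$ The function $q$ is odd, the law of $(u,\tau)$ is symmetric, and $\rho(t)-\rho(-t)=t.$ Using $\E uu^\top=I_m/m,$ $\E\tau u=0$ and $\E\tau^2=1/3,$ we find
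\[
\E\bigl(q(u,\tau)\rho(\langle u,x\rangle+\tau)\bigr)=\tfrac12\E\bigl(q(u,\tau)(\langle u,x\rangle+\tau)\bigr)=\langle v,x\rangle+c.
\]
So $G(u,\tau)=2\phi_u''(-\tau)+q(u,\tau)$ represents $g.$ By \eqref{eq:derivatives} we have $\lvert G\rvert\leq\bigl(8m^2L^2+4m^2L+6(1+2mL)\bigr)D,$ and the stated bound follows since $L>1.$
\end{proof}

\begin{rem}
The integration by parts in the proof of \cite[Lemma 4]{ss} omits the boundary terms at the end of the bias interval. Such terms form an affine function, which is what $q$ accounts for here.
\end{rem}

We now pass to Gaussian inner weights. Put
\[
A=12(m^2+3m+1)\,2^{d(K)}(2\sqrt e)^mL^{m+2}.
\]

\begin{lem}\label{lem:gauss}
Let $w\sim N(0,I_m)$ and $b\sim\mathrm{Unif}[-\sqrt m,\sqrt m]$ be independent. There is a Borel function $\alpha$ such that, on $B,$ the random function $H(x)=\alpha(w,b)\rho(\langle w,x\rangle+b)$ has mean $g,$ is $A$-Lipschitz, and satisfies $\lvert H\rvert\leq2A.$
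\end{lem}
\begin{proof}
For a bounded Borel function $\psi$ on $\Sph\times[-1,1],$ the substitution $b=\lvert w\rvert\tau$ and the independence of $\lvert w\rvert$ and $w/\lvert w\rvert$ give
\begin{equation}\label{eq:cone}
\E\biggl(\bigl[\lvert b\rvert<\lvert w\rvert\leq\sqrt m\bigr]\,\psi\Bigl(\frac w{\lvert w\rvert},\frac b{\lvert w\rvert}\Bigr)\biggr)=\kappa\,\E\psi(u,\tau),
\end{equation}
where $\kappa=\E\bigl([\lvert w\rvert\leq\sqrt m]\,\lvert w\rvert/\sqrt m\bigr).$ On the ball $\sqrt mB$ the density of $w$ is at least $(2\pi e)^{-m/2},$ so
\[
\kappa\geq\Bigl(\frac m{2\pi e}\Bigr)^{m/2}\int_B\lvert z\rvert\,dz=\frac m{m+1}\,e^{-m/2}\,V_m\Bigl(\frac m{2\pi}\Bigr)^{m/2}.
\]
The factor $V_m(m/2\pi)^{m/2}$ cancels against the one in $D,$ leaving
\[
\frac{\lvert G\rvert}\kappa\leq(12m^2+12m+6)\Bigl(1+\frac1m\Bigr)2^{d(K)}(2\sqrt e)^mL^{m+2}\leq A.
\]
Define
\[
\alpha(w,b)=\frac1{\kappa\lvert w\rvert}\,G\Bigl(\frac w{\lvert w\rvert},\frac b{\lvert w\rvert}\Bigr)\quad\text{if }\lvert b\rvert<\lvert w\rvert\leq\sqrt m,
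\]
and $\alpha(w,b)=0$ otherwise. In the first case, homogeneity of $\rho$ gives $H(x)=\kappa^{-1}G(u,\tau)\rho(\langle u,x\rangle+\tau)$ with $(u,\tau)=(w,b)/\lvert w\rvert.$ In the second, $H=0.$ Thus $H$ is $A$-Lipschitz and bounded by $2A$ on $B,$ and its mean is $g$ by \eqref{eq:cone} and Lemma \ref{lem:sphere}.
\end{proof}

What remains is a standard concentration estimate.

\begin{lem}\label{lem:net}
Let $H_1,\ldots,H_n$ be iid random functions on $B$ with mean $g,$ each $A$-Lipschitz and bounded in absolute value by $2A.$ If $t>0$ and $s\geq1+8A/t,$ then
\[
\P\Bigl\{\Bigl\lVert g-\frac1n\sum_{j=1}^nH_j\Bigr\rVert_B>t\Bigr\}\leq2s^m\exp(-2n/s^2).
\]
\end{lem}
\begin{proof}
Apply Hoeffding's inequality at each point of a $t/(4A)$-net of $B.$ This is written out in \S\ref{app:net}.
\end{proof}

To conclude, choose $a_j=\alpha(w_j,b_j)/n,$ so that $N_n$ is the average of $n$ independent copies of $H.$ Since $S=\frac{50}3AL\geq1+16AL,$ Lemma \ref{lem:net} applies with $t=1/(2L)$ and $s=S.$ Together with Lemma \ref{lem:smooth} it gives
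\[
P_n\leq\P\bigl\{\lVert g-N_n\rVert_B>1/(2L)\bigr\}\leq2S^m\exp(-2n/S^2).
\]
This proves (i). Part (ii) follows by inserting \eqref{eq:width} into (i), which is done in \S\ref{app:constants}. \qed

\appendix

\section{Remaining proofs}

\subsection{Lemma \ref{lem:net}}\label{app:net}

Hoeffding's inequality \cite{hoeffding} states that the average of $n$ iid random variables with values in $[-C,C]$ differs from its mean by more than $\eta>0$ with probability at most $2\exp(-n\eta^2/(2C^2)).$

Let $\delta=t/(4A)$ and take a maximal subset of $B$ whose points are more than $\delta$ apart. Every point of $B$ is within $\delta$ of this net. The balls of radius $\delta/2$ around its points are disjoint and lie in $(1+\delta/2)B,$ so it has at most $(1+2/\delta)^m\leq s^m$ points.

The function $\lvert g-\frac1n\sum_jH_j\rvert$ is $2A$-Lipschitz. If it exceeds $t$ somewhere on $B,$ it therefore exceeds $t-2A\delta=t/2$ at a point of the net. At any given point this has probability at most $2\exp(-nt^2/(32A^2))\leq2\exp(-2n/s^2).$ A union bound completes the proof. \qed

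\subsection{Main Theorem constants}\label{app:constants}

We deduce (ii) from (i), in the original units and with $L>1.$ Write
\[
\gamma=-2^{-2/3}a>1.47,\qquad X=mTL^{2/m}\geq2,\qquad Q=2^{d(K)}(2e^{3/2}\ell R)^{m+1}\epsilon^k.
\]
Since $\Theta_m\geq1$ and $e^{1/6+\gamma}>5>\pi\sqrt2,$ the right side of \eqref{eq:prob} is at least $2\lvert K\rvert Q^m.$

In \eqref{eq:width}, use $2-2^{1/3}am^{-2/3}\geq2$ and $\frac8\pi(20e^3/\pi)^2>41000>200^2.$ Together with $d(K)\geq0$ and the inequality $e^y\geq ey$ at $y=\gamma m^{1/3}/3,$ this yields
\begin{equation}\label{eq:slack}
n/S^2\geq TL^{2/m}e^{2\gamma m^{1/3}}\geq(e\gamma/3)^6m^2TL^{2/m}\geq5mX.
\end{equation}
Next, $T>0$ forces $\epsilon<1,$ so $(\ell R)^{m+1}\epsilon^k=L^{m+1}\epsilon^{k+m+1}\geq L^{m+1}e^{-T}.$ As $m^2+3m+1\leq3e^m,$
\[
\frac SQ\leq\frac{200(m^2+3m+1)}{2e^{3/2}e^m}\,L^2e^T\leq\exp(6+2\ln L+T)\leq e^{5X}.
\]
The last step uses $6\leq3X,$ $2\ln L=m\ln(L^{2/m})\leq X$ and $T\leq X.$ Finally, $e^{-n/S^2}\leq\lvert K\rvert$ by the threshold on $n,$ so (i) and \eqref{eq:slack} give
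\[
P_n\leq2e^{-n/S^2}\cdot S^me^{-n/S^2}\leq2\lvert K\rvert\bigl(Se^{-5X}\bigr)^m\leq2\lvert K\rvert Q^m.
\]
This proves (ii). \qed

\begin{rem}
By \eqref{eq:slack}, condition \eqref{eq:width} alone gives $n\geq10m^2S^2.$ The requirement that $n$ be large is therefore superfluous when $\lvert K\rvert\geq e^{-10m^2}.$

It cannot be omitted in general. Let $m\geq2,$ $f(x)=x_1$ and $\ell=1,$ fix $\epsilon<1$ and $k,$ and let $K$ run through ellipsoids in $B$ that contain the segment $[-e_1,e_1]$ and shrink to it. Put $\beta=\P\{b_1\leq-\lvert w_1\rvert\}\in(0,1).$ With probability $\beta^n$ every node vanishes on $B,$ so $P_n\geq\beta^n$ whatever the outer weights are. Along this family the right side of \eqref{eq:prob} is $O(\lvert K\rvert).$ Hence \eqref{eq:prob} forces $n$ to be at least of order $\ln(1/\lvert K\rvert).$
\end{rem}

\end{document}
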